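# Sharp Noise Thresholds for Gaussian Tensor Matching by Ranking Pairs of Empirical Distributions

Claude

*Autonomous unpublished manuscript*

Hu's notes match two correlated Gaussian tensors of order $m$ by comparing the empirical distributions of their slices and keeping the $n$ best pairs. They conjecture success at noise variance $\sigma^2\lesssim 1/\log^2 n$ and ask why $m$ is absent from this bound. We ask how much noise the procedure tolerates when it uses the *best possible* comparison. For fixed $m$ and $\sigma^2=c/\log n$, we prove:

- Sharp thresholds in $c$ for exact and almost exact recovery by this procedure. An explicit score attains both, and no function of two empirical distributions does better. Both thresholds depend on $m$.
- Exact recovery up to the larger threshold after one clean-up step.
- First-order formulas for the mutual information and Chernoff exponents between the empirical distributions of two correlated Gaussian samples of size polynomial in $n$.

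## 1 Problem Formulation and Model

Fix $m\ge2$ and $c>0$, and put $\sigma^2=c/\log n$ and $\rho=\sqrt{1-\sigma^2}$. For each multiset $e$ of $m$ indices in $[n]$, independently draw a standard normal pair $(\mathcal A_e,\mathcal B'_e)$ with correlation $\rho$. This defines two super-symmetric tensors. We observe $\mathcal A$ and $\mathcal B=\mathcal B'\circ\pi^*$, where $\pi^*$ is an unknown permutation. The pair $(i,k)$ is *true* if $i=\pi^*(k)$ and *fake* otherwise.

The *profiles* of the slices are their empirical distributions,

$$\mu_i=\frac1{n^{m-1}}\sum_{\omega\in[n]^{m-1}}\delta_{\mathcal A_{i,\omega}},\qquad \nu_k=\frac1{n^{m-1}}\sum_{\omega\in[n]^{m-1}}\delta_{\mathcal B_{k,\omega}}.$$

A *score* is a measurable real function $s(\mu,\nu)$, which may depend on $n,m,c$. We seek the values of $c$ for which some score ranks the true pairs first.

## 2 Gaussian Tensor Matching

**Notations.**

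1. The *weight* of $\omega\in[n]^{m-1}$ is its number of distinct rearrangements. The set of all weights is $\mathcal W_m$.
2. The mass of an atom of $\mu_i$ almost surely reveals its weight. Thus $\mu_i$ is equivalent to a list of independent unordered normal samples, one for each weight $w$. The sample size is $N_w\asymp n^{\gamma_w}$, where $\gamma_w$ is the largest number of distinct indices in an $\omega$ of weight $w$.
3. We fix a nonempty $\mathcal W\subset\mathcal W_m$ and keep only these weights in the profiles. Hu's profiles correspond to $\mathcal W=\mathcal W_m$. The choice $\mathcal W=\{(m-1)!\}$ discards every $\omega$ with a repeated index.
4. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. The standard normal density is $\varphi$, and $\operatorname{erf}(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt$.

### 2.1 Matching via Empirical Distributions

We first define a score for two samples of size $N\asymp n^\gamma$. Put

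$$T=\sqrt{2\log N}-\log^{-1/3}n,\quad d=\lceil\log^{7/6}n\rceil,\quad \Delta=2T/d\asymp\log^{-2/3}n,\quad\delta=\Delta/\sigma\asymp\log^{-1/6}n.$$

Split $[-T,T]$ into $d$ bins of width $\Delta$, and clip outside values into the two end bins. Let $U,V\in\mathbb Z^d$ be the two histograms. Let $(p_{ab})$ be the joint law of the bins of a $\rho$-correlated standard normal pair $(X,Y)$, with marginal $(p_a)$.

The transition matrix $(p_{ab}/p_a)$ has eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge0$. Take eigenfunctions $\zeta_k$ that are orthonormal under $(p_a)$. Set $u_k=N^{-1/2}\sum_aU_a\zeta_k(a)$, define $v_k$ likewise, and let

$$G=\prod_{k=1}^{d-1}\frac1{\sqrt{1-\lambda_k^2}}\exp\left(\frac{2\lambda_ku_kv_k-\lambda_k^2(u_k^2+v_k^2)}{2(1-\lambda_k^2)}\right).\tag{1}$$

Our score is $s^*=\sum_{w\in\mathcal W}\log G_w$, where $G_w$ is (1) for the samples of weight $w$. Given the eigenpairs, which do not depend on the data, all $n^2$ scores take $O(n^m\operatorname{polylog}n)$ operations.

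---

**Algorithm 1** Matching by ranking pairs of profiles

**Input:** Tensors $\mathcal A,\mathcal B$ and a score $s$.

1. Compute $s(\mu_i,\nu_k)$ for all $(i,k)\in[n]^2$.
2. Rank the pairs by decreasing score, breaking ties uniformly at random.

**Output:** The set $S$ of the first $n$ pairs.

---

Hu's first algorithm is the case where $-s$ is an $L_p$ distance between distribution functions. For $z\in[0,1]$, define

$$\Lambda_\gamma(z)=\frac1{2c}\sum_{j\ge1}\frac{z^j}{j^2}\operatorname{erf}\left(\sqrt{\frac{jc\gamma}2}\right),\qquad \Lambda=\sum_{w\in\mathcal W}\Lambda_{\gamma_w}.\tag{2}$$

Let $c_{\rm ex}$ and $c_{\rm alm}$ be the values of $c$ that solve, respectively,

$$\max_{0\le\theta\le1}\frac{\theta\Lambda(1)-\Lambda(\theta^2)}{1+\theta}=1\qquad\text{and}\qquad\Lambda(1)=1.\tag{3}$$

Since $\operatorname{erf}(x)/x^2$ decreases from $\infty$ to $0$, both left sides decrease continuously from $\infty$ to $0$ as functions of $c$. So the solutions are unique, and $c_{\rm ex}<c_{\rm alm}$.

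**Theorem 2.1** (Sharp thresholds for Algorithm 1). *Fix $m,\mathcal W,c$, and let $\sigma^2=c/\log n$. Each conclusion below holds with probability tending to 1.*

1. *If $c<c_{\rm ex}$ and $s=s^*$, then $S$ is the set of true pairs.*
2. *If $c>c_{\rm ex}$ and $s$ is any given score, then $S$ contains a fake pair.*
3. *If $c<c_{\rm alm}$ and $s=s^*$, then $S$ contains $n-o(n)$ true pairs.*
4. *If $c>c_{\rm alm}$ and $s$ is any given score, then $S$ contains $o(n)$ true pairs.*

**How does $m$ enter?**

The first effect comes from the range of a sample. The $k$th Hermite moments of two matched samples have correlation $\rho^k$. If these moments were jointly Gaussian, their total information would be $-\frac12\sum_k\log(1-\rho^{2k})\sim\pi^2/(12\sigma^2)$ for every sample size. However, the relevant polynomials spread over a range of order $1/\sigma$, comparable to the range $\sqrt{2\log N}$ that the sample reaches. The error functions in (2) account for this cutoff.

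The second effect comes from symmetry, which splits each profile into $|\mathcal W_m|\ge m-1$ recognizable samples. Approximate values of $c_{\rm alm}$ are as follows.

| | $m=2$ | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|---|
| $\mathcal W=\{(m-1)!\}$ | 0.53 | 0.69 | 0.75 | increases to $\pi^2/12$ |
| $\mathcal W=\mathcal W_m$ | 0.53 | 1.47 | 2.38 | $\sim\lvert\mathcal W_m\rvert\,\pi^2/12$ |

For $m=2$, we also have $c_{\rm ex}\approx0.06$.

**Remark 1** (Earlier work). Ding et al. (2021) introduced profile matching for $m=2$ at noise $\sigma^2\lesssim\log^{-2}n$. Ding, Fei and Wang (2023) work at the same scale and allow unknown means. Theorem 2.1 gains a factor of $\log n$ in the noise variance. To our knowledge, it is also the first converse covering every score, even for $m=2$.

The form of (3) comes from Gaussian database alignment. For linear $\Lambda$, it reduces to the constants $(1+\sqrt2)^2$ and $1$ that Dai et al. (2023) obtain for threshold testing.

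Testing dependence between two unordered samples is the broken sample problem (Bai and Hsing, 2005). Jiao et al. (2025) show that consistent testing of scalar Gaussian samples is possible exactly when $\rho\to1$. The statistic (1) is their histogram discriminant, used here with a growing partition. Ranking $n^2$ pairs requires exact error exponents, which Theorem 2.2 supplies.

**Remark 2** (Scope of the converses). Parts 2 and 4 concern Algorithm 1. Other methods tolerate more noise: for $m=2$, Ding and Li (2022) handle any fixed $\rho>0$ in time $n^{C(\rho)}$. Some restriction on the use of profiles is unavoidable, because the value $\mathcal A_e$ occurs in exactly the slices $i\in e$. The full list of profiles therefore reveals where the entries lie.

The next theorem takes the role that Conjecture 1 has in Hu's notes. We do not use that conjecture.

**Theorem 2.2** (Information in two empirical distributions). *Fix $c,\gamma>0$. Draw $N\asymp n^\gamma$ independent standard normal pairs with correlation $\rho=\sqrt{1-c/\log n}$. Let $P$ be the joint law of the two unordered samples $(\xi,\eta)$, let $Q$ be the product of its marginals, and let $L=dP/dQ$. Let $L^\circ$ be the likelihood ratio of the clipped histograms. For $R=L$ and $R=L^\circ$, and each fixed $\theta\in(0,1)$,*

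$$\frac{\log\mathbb E_PR^{-\theta}}{\log n}\to\Lambda_\gamma(\theta^2)-\theta\Lambda_\gamma(1),\qquad\frac{\log R}{\log n}\xrightarrow{P}\Lambda_\gamma(1).\tag{4}$$

*The mutual information satisfies $I(\xi;\eta)\sim\Lambda_\gamma(1)\log n$. Moreover, $G=(1+o(1))L^\circ$ uniformly outside an event that is negligible under both $P$ and $Q$.*

*Proof of Theorem 2.1.* By equivariance, take $\pi^*$ to be the identity. Samples of different weights are independent. Hence Theorem 2.2 applies to whole profiles, with $\Lambda$ and $e^{s^*}$ in place of $\Lambda_\gamma$ and $G$. We use $P,Q,L,L^\circ$ in this sense and write $\psi(\theta)=\Lambda(\theta^2)-\theta\Lambda(1)$.

Two facts control the dependence between slices. The first is Finner's (1992) inequality. If $g_1,\dots,g_n\ge0$ are functions of independent variables, and each variable enters at most $m$ of them, then

$$\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^m)^{1/m}.\tag{5}$$

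Second, by Lemma 1 below, a fake pair has a density $\bar\ell$ with respect to $Q$ satisfying $\mathbb E_Q(\bar\ell-1)^2=O(n^{-2}\log n)$. Since $\bar\ell\le4n^{-\epsilon}(\bar\ell-1)^2$ when $\bar\ell>n^\epsilon\ge2$, every event $E$ satisfies

$$\mathbb P\big((\mu_i,\nu_k)\in E\big)\le n^\epsilon Q(E)+O(n^{-2-\epsilon}\log n),\qquad i\ne k.\tag{6}$$

**Part 1.** Choose $\theta\in(0,1)$ and $\epsilon>0$ with $\theta+\psi(\theta)<-1-2\epsilon$. Markov's inequality, (4), and the identity $\mathbb E_Q(L^\circ)^{1-\theta}=\mathbb E_P(L^\circ)^{-\theta}$ give

$$P(s^*\le\log n)\le n^{\theta+\psi(\theta)+o(1)},\qquad Q(s^*>\log n)\le n^{\theta-1+\psi(\theta)+o(1)}.$$

By (6) and a union bound, the level $\log n$ separates all true pairs from all fake pairs.

**Part 2.** Choose $\epsilon>0$ with $\theta+\psi(\theta)>-1+3\epsilon$ on $[0,1]$. We first show that, for large $n$,

$$P(L\le n)\ge n^{-1+2\epsilon}.\tag{7}$$

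Tilt $P$ by $L^{-\theta}$. Applying (4) and Markov's inequality at parameters on either side of $\theta$ shows that $\log L/\log n\to x_\theta:=-\psi'(\theta)$ in probability under the tilted law. Undoing the tilt gives $P(L\le n)\ge n^{\psi(\theta)+\theta x_\theta-o(1)}$ whenever $x_\theta<1$.

The function $\psi$ is strictly convex and vanishes at $0$ and $1$, so $x_\theta$ decreases continuously from $\Lambda(1)$ through $0$. If $\Lambda(1)>1$, take $x_\theta$ just below $1$. Otherwise take $\theta$ near $0$. This proves (7).

Now fix any score, and choose $t$ with $P(s<t)\le n^{-1+\epsilon}\le P(s\le t)$. By (5), the probability that all true scores exceed $t$ is at most $\exp(-n^\epsilon/m)$. It therefore suffices to show that the number of fake pairs with score at least $t$ tends to infinity in probability. This also covers random tie-breaking.

Put $f=L\,\mathbb 1\{s\ge t,\ L\le n\}$, so that $\mathbb E_Qf\ge\frac12n^{-1+2\epsilon}$. Let $\mathcal E_i$ be the set of multisets containing $i$, and let $\mathcal F_i$ be generated by the entries of both tensors on $\mathcal E_i$. Fix $i\ne k$, and abbreviate $f(\mu_i,\nu_k)$ to $f$. In the notation of Lemma 1, put

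$$\ell=\ell_{ik}(\mu_i,b),\qquad\ell'=\ell_{ki}(\mu_i,b)=\mathbb E_0[L(\mu_i,\nu_k)\mid\mu_i,b].$$

The law of $(\mu_i,b,\nu_k)$ has density $\ell$ relative to its law for independent tensors. Also,

$$\mathbb E[f\mid\mathcal F_i]=\mathbb E_0[f\mid\mu_i,b]\le\ell'.$$

Under $\mathbb E_0$, both $\ell$ and $\ell'$ have mean $1$ and variance at most $\kappa=O(n^{-1}\log n)$. Chebyshev's and the Cauchy–Schwarz inequalities give

$$\mathbb Ef=\mathbb E_0[f\ell]\ge\tfrac12\mathbb E_0f-\tfrac12\mathbb E_0[\ell';\ell<\tfrac12]\ge\tfrac12\mathbb E_Qf-3\kappa,$$

$$\mathbb E[f;\ell'>2]\le\mathbb E_0[\ell\ell';\ell'>2]\le4\kappa.$$

Define $\ell''$ like $\ell'$, exchanging the roles of $(\mathcal A,i)$ and $(\mathcal B,k)$. The variable $f_{ik}=f\,\mathbb 1\{\ell'\le2,\ \ell''\le2\}$ then satisfies

$$\mathbb Ef_{ik}\gtrsim n^{-1+2\epsilon},\qquad0\le f_{ik}\le n,\qquad\mathbb E[f_{ik}\mid\mathcal F_i]\le2,\qquad\mathbb E[f_{ik}\mid\mathcal F_k]\le2.\tag{8}$$

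Let $Z=\sum_{i\ne k}f_{ik}$. Take the Hoeffding decomposition of each $f_{ik}$ in the independent pairs $(\mathcal A_e,\mathcal B_e)$. Its nonconstant components are indexed by nonempty sets $H\subset\mathcal E_i\cup\mathcal E_k$.

For a given $H$, at most $2mn$ pairs $(i,k)$ have $H\subset\mathcal E_i$ or $H\subset\mathcal E_k$. At most $2m^2$ other pairs have $H\subset\mathcal E_i\cup\mathcal E_k$. Indeed, one index must lie in a fixed member of $H$, and the other must lie in a member that misses the first index. Orthogonality, Cauchy–Schwarz, and (8) now give

$$\operatorname{Var}Z\lesssim\sum_{i\ne k}\Big(n\,\mathbb E\big[\mathbb E[f_{ik}\mid\mathcal F_i]^2\big]+n\,\mathbb E\big[\mathbb E[f_{ik}\mid\mathcal F_k]^2\big]+\mathbb Ef_{ik}^2\Big)\lesssim n\,\mathbb EZ.$$

Since $\mathbb EZ\gtrsim n^{1+2\epsilon}$, we have $Z\ge\mathbb EZ/2$ with probability tending to 1. At least $Z/n\to\infty$ fake pairs then have score at least $t$.

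**Part 3.** Choose $\epsilon>0$ with $\Lambda(1)>1+2\epsilon$, and let $S'$ be the set of pairs with $s^*>(1+2\epsilon)\log n$. A true pair belongs to $S'$ with probability $1-o(1)$. Since $\mathbb E_QL^\circ=1$, inequality (6) shows that a fake pair belongs to $S'$ with probability $O(n^{-1-\epsilon})$. Thus $S'$ has $n-o(n)$ true pairs and $o(n)$ fake pairs. One of $S,S'$ contains the other, which proves the claim.

**Part 4.** Choose $\epsilon>0$ with $\Lambda(1)<1-2\epsilon$. Take a conditional quantile $t(\mu)$ satisfying

$$Q(s>t(\mu)\mid\mu)\le n^{-1+\epsilon}\le Q(s\ge t(\mu)\mid\mu).$$

Then $P(s>t(\mu))\le P(L>n^{1-2\epsilon})+n^{-\epsilon}\to0$.

For fixed $\mu$, let $K(\mu)$ count the indices $k$ with $s(\mu,\nu_k)\ge t(\mu)$. Inequality (5) gives $\mathbb Ee^{-K(\mu)}\le e^{-n^\epsilon/(2m)}$. The joint law of $\mu_i$ and the whole tensor $\mathcal B$ has density $L(\mu_i,\nu_i)$ relative to the product of their laws. Hence

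$$\mathbb P\big(K(\mu_i)\le n^\epsilon/(4m)\big)\le P(L>n)+ne^{-n^\epsilon/(4m)}\to0.$$

After tie-breaking, all but $o(n)$ true pairs are therefore preceded by at least $n^{\epsilon/2}$ pairs in their own row. At most $n^{1-\epsilon/2}$ such true pairs can lie in $S$. $\square$

**Lemma 1** (Entries shared by two slices). *Fix $i\ne k$, and let $b$ be the vector of entries of $\mathcal B$ on $\mathcal E_i\cap\mathcal E_k$. Let $\ell_{ik}$ and $\bar\ell$ be the densities of $(\mu_i,b)$ and $(\mu_i,\nu_k)$ relative to the products of their marginals. Write $\mathbb E_0$ for expectation when the tensors are independent. Then*

$$\mathbb E_0(\ell_{ik}-1)^2=O(n^{-1}\log n),\qquad\mathbb E_0(\bar\ell-1)^2=O(n^{-2}\log n).$$

*Proof of Lemma 1.* By symmetry, the shared entries form a fraction at most $(m-1)/n$ of each weight class in either slice. Apply Lemma 2 below to each class, with $q=2$ and $\|h\|_2^2=\rho^2/\sigma^2$. Multiplying the resulting bounds proves the first claim.

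For the second, we use the idea behind the maximal correlation bound of Dembo et al. (2001). Fix $\mu_i$ and put $g=\ell_{ik}-1$. This is a centered function of $b$, and $\bar\ell-1=\mathbb E_0[g\mid\mu_i,\nu_k]$.

Let $\tau$ be a uniform weight-preserving permutation of the entries of slice $k$. Since $\nu_k$ is invariant under $\tau$, we have $\|\bar\ell-1\|_2^2\le\mathbb E_\tau\langle g,g\circ\tau\rangle$. A Hoeffding component $g_H$ contributes only if $\tau H$ also consists of shared entries. This has probability at most $(m-1)/n$, and the contribution is then at most $\frac12(\|g_H\|_2^2+\|g_{\tau H}\|_2^2)$. Summing gives $\|\bar\ell-1\|_2^2\le\frac{m-1}n\|g\|_2^2$. Now average over $\mu_i$. $\square$

**Lemma 2** (Moments for an unordered sample). *Let $(X,Y)$ have density $1+h$ relative to the product of its marginals. Draw $M$ independent copies, and let $M'\le M$. Let $\ell$ be the corresponding density for the unordered sample $\{X_1,\dots,X_M\}$ and the vector $(Y_1,\dots,Y_{M'})$. For $q\ge2$, with norms taken under the product laws,*

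$$\|\ell\|_q^2\le\sum_{r\ge0}\Big((q-1)^2\frac{M'}M\|h\|_q^2\Big)^r.$$

*Proof of Lemma 2.* Rio (2009) proves that $\|F+F'\|_q^2\le\|F\|_q^2+(q-1)\|F'\|_q^2$ whenever $\mathbb E[F'\mid F]=0$. Applying this one coordinate at a time gives $\|\ell\|_q^2\le\sum_H(q-1)^{|H|}\|\ell_H\|_q^2$ for the Hoeffding components $\ell_H$.

The density $\ell$ is the average of $\prod_j(1+h(X_{\iota(j)},Y_j))$ over injections $\iota:[M']\to[M]$, and $h$ is centered in each argument. Thus a nonzero component involves $r$ of the $X$'s and $r$ of the $Y$'s. It is a sum of $r!$ products, each with coefficient $(M-r)!/M!$, so its norm is at most $\|h\|_q^r/\binom Mr$. There are $\binom Mr\binom{M'}r$ such components, and $\binom{M'}r/\binom Mr\le(M'/M)^r$. $\square$

### 2.2 Matching with Clean-up

Keep the pairs of $S$ that share no row or column with another pair of $S$. Extend them arbitrarily to a bijection $\pi_1$ from the indices of $\mathcal A$ to those of $\mathcal B$. The clean-up step in Hu's notes returns the $n$ pairs with the largest values of

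$$W_{ik}=\sum_{\omega\in[n]^{m-1}}\mathcal A_{i,\omega}\mathcal B_{k,\pi_1(\omega)}.$$

**Corollary 2.3** (Accuracy after clean-up). *If $c<c_{\rm alm}$, then Algorithm 1 with score $s^*$, followed by this step, returns exactly the true pairs with probability tending to 1.*

*Proof of Corollary 2.3.* Take $\pi^*$ to be the identity. By Theorem 2.1, $\pi_1$ moves $o(n)$ indices, and hence $o(n^{m-1})$ tuples $\omega$.

The sums $\sum_\omega\mathcal A_{i,\omega}\mathcal B_{k,\omega}$, $\sum_\omega\mathcal A_{i,\omega}^4$ and $\sum_\omega\mathcal B_{k,\omega}^4$ are Gaussian polynomials of degree at most four and variance $O(n^{m-1})$. By hypercontractivity, each fixed centered $L_q$ norm is $O(n^{(m-1)/2})$. So, with probability tending to 1, all these sums are within $o(n^{m-1})$ of their means.

On this event, Hölder's inequality bounds the contribution of the moved tuples by $o(n^{m-1})$, with or without $\pi_1$ applied. Thus $W_{ik}/n^{m-1}=\rho\,\mathbb 1\{i=k\}+o(1)$ uniformly in $i,k$. $\square$

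### 2.3 Information in Two Empirical Distributions

*Proof of Theorem 2.2.* Lemma 3 below gives all the claims about $L^\circ$ and $G$. To pass to $L$, we use data processing. If $R$ is the likelihood ratio of an observation and $R'$ is that of a function of the observation, then

$$\mathbb E_PR^{-\theta}\le\mathbb E_PR'^{-\theta},\qquad P(R'>xR)\le1/x.\tag{9}$$

These follow from Jensen's inequality and from $\mathbb E_P[R'/R]\le1$. With $R=L$ and $R'=L^\circ$, they give one direction of each limit in (4). For the other direction, we show that neither positions within bins nor extreme observations add information at first order.

**Positions within bins.** Extend the grid of width $\Delta$ to the whole line. Let $\xi^\Delta,\eta^\Delta$ be the resulting histograms, with likelihood ratio $L^\Delta$. In terms of conditional densities,

$$L=L^\Delta R_1R_2,\qquad R_1=\frac{P(\eta\mid\xi)}{P(\eta\mid\xi^\Delta)},\qquad R_2=\frac{P(\xi^\Delta\mid\eta)}{P(\xi^\Delta\mid\eta^\Delta)}.$$

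Condition one pair on $X\in[x_0,x_0+\Delta]$, and write $y=\rho x_0+\sigma z$. As $X$ ranges over the bin, the conditional density of $Y$ at $y$ changes by a factor of at most $e^{\delta(|z|+1)}$. Also, $(Y-\rho x_0)/\sigma$ is within $\delta$ of a standard normal variable. Hence this conditioned pair has $\|h\|_q\le C_q\delta$ in Lemma 2, uniformly over bins.

Given $\xi^\Delta$, the pairs belonging to different $X$-bins form independent samples. The ratio $R_1$ is the conditional likelihood ratio of $(\xi,\eta)$. By Jensen's inequality, its $(q-1)$th moment under $P$ can only increase if we reveal the $X$-bin from which each point of $\eta$ came. Lemma 2 therefore gives, for each fixed $q\ge2$,

$$\mathbb E_P[R_1^{q-1}\mid\xi^\Delta]\le\exp\big(C_q'\delta^2\cdot\#\{\text{occupied bins}\}\big).$$

Outside a negligible event, all observations have absolute value at most $\log^{3/5}n$. The exponent is then $O(\log^{14/15}n)$. The same argument applies to $R_2$, conditionally on $\eta^\Delta$. Since $q$ is arbitrary, for every $\epsilon>0$,

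$$P(L>n^\epsilon L^\Delta)\text{ is negligible.}\tag{10}$$

By Hölder's inequality, $\mathbb E_P[(L^\Delta)^{-\theta};E]\le P(E)^{1-\theta}$ for every event $E$. So $\mathbb E_PL^{-\theta}\ge n^{-\epsilon}\mathbb E_P(L^\Delta)^{-\theta}$ up to a negligible error.

**Extreme observations.** Call a pair *inner* if it lies in $[-T,T]^2$, and *outer* otherwise. Let $U,V$ now be the histograms of the inner pairs, and $U',V'$ those of the outer pairs. Let $L^*$ be the density of the joint law of $(U,U')$ and $(V,V')$ relative to the product of their laws. By (9), it remains to bound $L^*$ from above.

Given the outer pairs, the $N'$ inner pairs are independent draws from the law conditioned on the square. Let $L_{\rm in}$ be their histogram likelihood ratio given $N'$. Each of $U'$ and $V'$ determines $N'$, so $P$-almost surely

$$L^*=L_{\rm in}\frac{P(U',V')}{P(U')P(V')}\le\frac{L_{\rm in}}{P(U')}.\tag{11}$$

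We claim that $U'$ has entropy $o(\log n)$. A nonnegative integer variable with mean $x$ has at most the entropy of a geometric variable with that mean, which is $O(\min\{\sqrt x,\log(2+x)\})$. The expected number of outer pairs is at most $\exp(O(\log^{1/6}n))$. Sum the entropies of the bin counts over three regions.

- The $O(1/\Delta)$ bins within distance $1$ of $\pm T$ contribute $O(\log^{5/6}n)$.
- The bins in $|x|>T+1$ contribute $o(1)$, by Gaussian decay and $N\varphi(T+1)=e^{-\Omega(\sqrt{\log n})}$.
- An outer pair with $|X|<T-1$ has $|Y|>T$ and $|X-\rho Y|>1/2$. The last event is independent of $Y$ and has probability at most $2n^{-1/(8c)}$. These bins also contribute $o(1)$.

This proves the claim. By Markov's inequality, $P(U')\ge n^{-\epsilon}$ and $N'\ge N/2$ with probability tending to 1. On this event, (11) gives $L^*\le n^\epsilon L_{\rm in}$. Applying Lemma 3 conditionally on $U'$ yields

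$$\mathbb E_P(L^*)^{-\theta}\ge n^{\Lambda_\gamma(\theta^2)-\theta\Lambda_\gamma(1)-\epsilon-o(1)},\qquad P(L^*>n^{\Lambda_\gamma(1)+2\epsilon})\to0.$$

Together with (9) and (10), this proves (4).

**Mutual information.** By Jiao et al. (2025, Theorem 1), $\mathbb E_QL^2$ is the coefficient of $z^N$ in $\prod_{k\ge0}(1-z\rho^{2k})^{-1}$. Thus

$$\mathbb E_PL\le\prod_{k\ge1}(1-\rho^{2k})^{-1}\le e^{\pi^2/(6\sigma^2)}=n^{O(1)}.$$

Also $\mathbb E_PL^{-1}\le1$. Hence $\log L/\log n$ is uniformly integrable under $P$, and its mean converges to $\Lambda_\gamma(1)$. $\square$

In the remaining lemmas, $p$ is either the clipped law of Section 2.1 or the law of the bins of $(X,Y)$ conditioned on $[-T,T]^2$.

**Lemma 3** (Gaussian approximation of histograms). *Let $L_p$ be the likelihood ratio of the two histograms of $N'\in[N/2,N]$ draws from $p$. Then (4) holds for $R=L_p$, uniformly in $N'$. If $G$ is defined from $p$ and $N'$, then $G=(1+o(1))L_p$ uniformly outside an event that is negligible under both laws.*

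*Proof of Lemma 3.* Let $E=\{|u|^2+|v|^2\le\log^3n\}$. Parseval's identity gives $|u|^2=\sum_a(U_a-N'p_a)^2/(N'p_a)$. By Lemma 4(i) and Bernstein's inequality, all summands are at most $\log^{3/2}n$ outside a negligible event. Thus $E^c$ is negligible under $P$ and $Q$.

Use the first $d-1$ counts of each histogram as coordinates. Let $g_1,g_0$ be the Gaussian densities with the same means and covariances as $P,Q$. Under $g_1$, the pairs $(u_k,v_k)$ are independent standard normal pairs with correlations $\lambda_k$. Hence $g_1/g_0=G$, and $E^c$ is negligible under these laws too. We show that, uniformly on the lattice points of $E$,

$$P(U,V)=(1+o(1))g_1(U,V),\qquad Q(U,V)=(1+o(1))g_0(U,V).\tag{12}$$

Give the cells $(a,b)$ independent Poisson counts with means $N'p_{ab}$. Their row and column sums lie in the lattice $\{\sum U_a=\sum V_b\}$. The $2d-1$ cells $(1,1),(2,1),(2,2),\dots,(d,d)$ give a basis of this lattice, and every other cell is an alternating sum of consecutive basis cells.

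On $E$, the Gaussian quadratic form is at most $\log^3n/(1-\lambda_1)$. So Lemma 4 verifies the hypotheses of Lemma 5. Conditioning on total count $N'$ divides both the Poisson probability and its Gaussian approximation by $(1+o(1))(2\pi N')^{-1/2}$. This proves the first part of (12). The second follows in the same way by treating each histogram separately.

Both $\log g_1$ and $\log g_0$ vary by $o(1)$ across a unit cube meeting $E$. Indeed, $(u,v)$ moves by $O(d/\min_a\sqrt{N'p_a})$, while the gradients in $(u,v)$ are polylogarithmic. We may therefore replace sums over $E$ by integrals. Hölder's inequality makes the complementary parts negligible, so

$$\mathbb E_PL_p^{-\theta}=\sum P^{1-\theta}Q^\theta=(1+o(1))\,\mathbb E_{g_1}G^{-\theta}+\text{negligible}.$$

Under $g_1$, for independent standard normal variables $\alpha_k,\beta_k$,

$$\log G=-\tfrac12\sum_k\log(1-\lambda_k^2)+\tfrac12\sum_k\lambda_k(\alpha_k^2-\beta_k^2).$$

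It follows that $\mathbb E_{g_1}G^{-\theta}=\prod_k(1-\lambda_k^2)^{\theta/2}(1-\theta^2\lambda_k^2)^{-1/2}$ and $\operatorname{Var}_{g_1}\log G=\sum_k\lambda_k^2$. Lemma 4(iii) shows that this variance is $O(\log n)$ and gives both limits in (4). $\square$

**Lemma 4** (Spectrum of the binned law). *For both choices of $p$ and large $n$:*

*(i) All $Np_{aa}$ and $Np_{a+1,a}$ are at least $2\exp(\log^{1/7}n)$.*

*(ii) $1-\lambda_1\gtrsim\log^{-2}n$.*

*(iii) For each $z\in[0,1]$, $-\frac12\sum_{k\ge1}\log(1-z\lambda_k^2)=(\Lambda_\gamma(z)+o(1))\log n$.*

*Proof of Lemma 4.* Since $T\Delta\to0$, the density $\varphi$ varies by a factor $1+o(1)$ across a bin. For $x,y$ in equal or adjacent bins, $|y-\rho x|=O(\sigma)$. Such a cell near $x$ therefore has probability $\gtrsim\delta\Delta\varphi(x)$. As $N\varphi(T)=\exp(\Theta(\log^{1/6}n))$, this proves (i).

Let $x_a$ be the boundary between bins $a$ and $a+1$. The mass on the lighter side of $x_a$ is $O(\varphi(x_a))$. For any function $f$ on the bins, Cauchy–Schwarz along the path of bins gives

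$$\operatorname{Var}_pf\lesssim d\sum_a\varphi(x_a)(f_{a+1}-f_a)^2\lesssim\frac d{\delta\Delta}\sum_{a,b}p_{ab}(f_a-f_b)^2.$$

Since $d/(\delta\Delta)\asymp\log^2n$, this proves (ii).

**Reduction to the Mehler operator.** On $L^2(\varphi)$, let $\mathcal Mf(x)=\mathbb E[f(Y)\mid X=x]$. Its eigenvalues are $\rho^k$, with orthonormal Hermite eigenfunctions $H_k$. In particular, $(p_{ab})$ is positive semidefinite.

Let $J=[-T',T']$ be the union of the bins inside $[-T+1,T-1]$. It omits $r=O(\log^{2/3}n)$ bins. Let $\Pi$ project onto functions supported on $J$ and constant on bins, and put $\mathcal K=\Pi\mathcal M\Pi$.

For the clipped law, the principal submatrix of $(p_{ab}/\sqrt{p_ap_b})$ on $J$ represents $\mathcal K$. For the conditioned law, this holds up to a diagonal factor $1+O(n^{-1/(2c)})$ on each side, because $\mathbb P(|Y|>T\mid X=x)\le2n^{-1/(2c)}$ on $J$. Interlacing and the min-max principle give

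$$\lambda_{k+r+1}\le\rho^k,\qquad\sum_{k\ge1}\lambda_k^{2j}=\operatorname{tr}\mathcal K^{2j}+o(\log n)\quad\text{for fixed }j\ge1.\tag{13}$$

**Traces.** The Poincaré inequality on each bin and $\|H_k'\|_2^2=k$ give the Hilbert–Schmidt bound

$$\|(\mathbb 1_J-\Pi)\mathcal M\|_{\rm HS}^2\lesssim\Delta^2\sum_kk\rho^{2k}\le\delta^2/\sigma^2.$$

Let $K_\rho$ be the kernel of $\mathcal M$. Then $\sigma^2K_\rho(x,y)^2\varphi(x)\varphi(y)$ is a centered Gaussian probability density. Under it, $(x+y)/\sqrt2$ and $(x-y)/\sqrt2$ are independent, with variances $(1+\rho)/(1-\rho)\to\infty$ and $(1-\rho)/(1+\rho)\to0$. The probability that an endpoint of $J$ separates $x$ from $y$ therefore tends to zero. Hence $\|\mathbb 1_J\mathcal M\mathbb 1_{J^c}\|_{\rm HS}=o(1/\sigma)$.

Now

$$\mathcal K-\mathbb 1_J\mathcal M=\Pi\mathcal M(\Pi-\mathbb 1_J)+(\Pi-\mathbb 1_J)\mathcal M\mathbb 1_J-\mathbb 1_J\mathcal M\mathbb 1_{J^c}$$

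has Hilbert–Schmidt norm $o(1/\sigma)$. Since $\mathcal K\mathbb 1_J=\mathcal K$ and both $\mathcal K$ and $\mathcal M$ are contractions, induction gives $\|\mathcal K^j-\mathbb 1_J\mathcal M^j\|_{\rm HS}=o(1/\sigma)$ for fixed $j$.

With $\beta=\rho^{2j}$, Mehler's formula reads $K_\beta(x,x)=(1-\beta^2)^{-1/2}e^{\beta x^2/(1+\beta)}$. Thus

$$\|\mathbb 1_J\mathcal M^j\|_{\rm HS}^2=\int_JK_\beta(x,x)\varphi(x)\,dx=\frac1{1-\beta}\operatorname{erf}\left(T'\sqrt{\frac{1-\beta}{2(1+\beta)}}\right).$$

Since $1-\beta\sim jc/\log n$ and $T'^2\sim2\gamma\log n$, we conclude that

$$\frac1{\log n}\sum_{k\ge1}\lambda_k^{2j}\to\frac1{jc}\operatorname{erf}\left(\sqrt{jc\gamma/2}\right).$$

Expanding the logarithm in (iii) now gives the series (2) term by term. To control the remainder, use (ii), (13) and $\rho^{-2j}-1\ge j\sigma^2$:

$$\sum_{j>j_0}\frac1j\sum_{k\ge1}\lambda_k^{2j}\le(r+1)\log\frac1{1-\lambda_1^2}+\sum_{j>j_0}\frac1{j^2\sigma^2}\le o(\log n)+\frac{\log n}{cj_0}.$$

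Let $n\to\infty$ and then $j_0\to\infty$. $\square$

**Lemma 5** (Local limit in growing dimension). *Let $D\le\log^2n$, and let $Z=\sum_\alpha M_\alpha w_\alpha$ be a finite sum with $w_\alpha\in\{-1,0,1\}^D$. Suppose the $M_\alpha$ are independent Poisson variables whose means $a_\alpha$ sum to at most $n^{O(1)}$. Suppose each standard basis vector occurs as some $w_\alpha$ with $a_\alpha\ge a_*:=\exp(\log^{1/7}n)$. Let $g$ be the Gaussian density with the mean $\bar z$ and covariance $\Sigma$ of $Z$. Then $\mathbb P(Z=z)=(1+o(1))g(z)$, uniformly over $z\in\mathbb Z^D$ with*

$$q:=(z-\bar z)^\top\Sigma^{-1}(z-\bar z)\le\log^6n.$$

*Proof of Lemma 5.* Put $\tau=\Sigma^{-1}(z-\bar z)$. Exponential tilting and Fourier inversion give

$$\mathbb P(Z=z)=\frac1{(2\pi)^D}\int_{[-\pi,\pi]^D}\exp\Big(\sum_\alpha a_\alpha\big(e^{(\tau+\mathrm it)\cdot w_\alpha}-1\big)-(\tau+\mathrm it)\cdot z\Big)dt.$$

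We have $\Sigma\succeq a_*I$. So on the ellipsoid $t^\top\Sigma t\le\log^6n$, which contains $\tau$, all $|t\cdot w_\alpha|$ are at most $\log^4n/\sqrt{a_*}$. By Taylor expansion, the exponent there is

$$-\tfrac12q-\tfrac12t^\top\Sigma t+O(\log^{10}n/\sqrt{a_*}).$$

Since $D=o(\log^6n)$, the ellipsoid contributes $(1+o(1))g(z)$.

Elsewhere, the modulus of the integrand is at most

$$\exp\Big(-\tfrac12q+o(1)-\tfrac12\sum_\alpha a_\alpha\big(1-\cos(t\cdot w_\alpha)\big)\Big).$$

If $\|t\|_\infty\le1/D$, the last sum is at least $t^\top\Sigma t/3\ge\frac13\log^6n$. Otherwise one basis vector contributes at least $a_*/(5D^2)$ to it. Finally, $e^{q/2}g(z)=(2\pi)^{-D/2}(\det\Sigma)^{-1/2}\ge e^{-O(\log^3n)}$. The integral outside the ellipsoid is therefore $o(g(z))$. $\square$

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

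Dai, O. E., Cullina, D., and Kiyavash, N. (2023). Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

Dembo, A., Kagan, A., and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7:343–350.

Ding, J., Fei, Y., and Wang, Y. (2023). Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441.

Ding, J. and Li, Z. (2022). A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.

Ding, J., Ma, Z., Wu, Y., and Xu, J. (2021). Efficient random graph matching via degree profiles. *Probability Theory and Related Fields*, 179:29–115.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901.

Hu, J. *Proofs*. Notes on Gaussian tensor matching.

Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

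Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163.
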